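\documentclass[11pt,fleqn]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\proof}{\noindent\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$\medskip}
\newcommand{\seq}[1]{\langle #1\rangle}

\begin{document}
\sloppy

\title{{\bf A short proof and an $O(n^4)$ algorithm for\\ travelling salesman paths on Demidenko matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Path-TSP asks for a shortest route through $n$ cities whose first city $s$ and last city $t$
are prescribed. \c{C}ela, Deineko and Woeginger proved that it can be solved in $O(|t-s|\,n^5)$
time if the distances form a symmetric Demidenko matrix.

We give a short, self-contained proof of their theorem, and lower the time complexity to $O(n^4)$
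for every choice of $s$ and $t$. After a standard uncrossing step, two elementary lemmas cut an
optimal path recursively into paths on intervals of cities. A single recursion then optimizes
over these pieces.
\end{abstract}

\medskip
\section{Introduction}
In the travelling salesman problem (TSP) we are given cities $1,\ldots,n$ and a symmetric matrix
$C=(c_{ij})$ of distances, and we look for a shortest round trip through all cities.
In the \emph{Path-TSP} we are also given two distinct cities $s$ and $t$, and we look for a
shortest Hamiltonian path from $s$ to $t$.
Since both problems are NP-hard (Garey \& Johnson \cite{GJ}), much work has gone into finding
conditions on $C$ under which they become easy.

\paragraph{Solvable cases of the TSP.}
A symmetric matrix $C$ is a \emph{Demidenko matrix} if
\begin{equation}\label{eq:demi}
c_{ij}+c_{k\ell} ~\le~ c_{ik}+c_{j\ell} \qquad\text{whenever~} 1\le i<j<k<\ell\le n.
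\end{equation}
Examples are the distance matrices of points in convex position, numbered along their convex hull,
and more generally the matrices studied by Kalmanson \cite{Kalmanson}.
Demidenko \cite{Demidenko} showed that under \eqref{eq:demi} some optimal tour is pyramidal:
it climbs from city $1$ to city $n$ and then descends back to $1$.
This leads to an $O(n^2)$ algorithm for the TSP.
These and many further cases are surveyed by Gilmore, Lawler \& Shmoys \cite{GLS} and by
Burkard \& al \cite{BSurv}.

\paragraph{Solvable cases of the Path-TSP.}
Garcia \& Tejel \cite{Garcia1} and Garcia, Jodra \& Tejel \cite{Garcia2} gave fast algorithms for
points in convex position.
\c{C}ela, Deineko \& Woeginger \cite[Theorem~5.4]{CDW} solved the Path-TSP on all Demidenko
matrices in $O(|t-s|\,n^5)$ time. We know of no other proof of this theorem.
(All references to \cite{CDW} are to its arXiv version.)

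Their proof first removes so-called forbidden pairs of arcs from an optimal path.
For $s=1$ it then analyzes the peaks and valleys of the path and the positions of the cities
between them. This yields an $O(n^5)$ dynamic program with two interlocking recursions, which
draw on four tables of pyramidal paths.
The general case is reduced to the case $s=1$ by three further structural claims and by shrinking
a part of the path into a dummy city.

\paragraph{Contribution and organization.}
We show that the Path-TSP on symmetric Demidenko matrices can be solved in $O(n^4)$ time for all
$s\ne t$, which implies the theorem of \cite{CDW}.
The proof rests on the following fact about a path without forbidden pairs.
Suppose that the salesman enters an interval of cities at city $y$, and visits the whole interval
in one go. Then he finishes the cities on one side of $y$ before he turns to the other side.
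This cuts his route through the interval into two pieces, and the same fact applies to both
pieces once the first one is read backwards.
As a result we need no analysis of peaks and valleys, no pyramidal paths, no dummy city, and no
separate treatment of the case $s=1$.

Two ingredients come from \cite{CDW}, and both are proved in full below.
The first is the removal of forbidden pairs (our Lemma~\ref{le:clean}, their Lemma~3.2), for which
we use the same exchange argument.
The second is the existence of an initial cut (our Lemma~\ref{le:first}, essentially their
Claim~5.3). We obtain it in one step, by their device of locating an arc of a monotone subpath
that jumps over a given city.
What is new is Lemma~\ref{le:pivot}, which states the fact above, and the recursion built on it.
Dynamic programs that join two paths by a connecting arc are of course familiar; see Burkard,
Deineko \& Woeginger \cite{PQ} on PQ-trees, and Deineko \& Woeginger \cite{DW} on twisted sequences.
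Choosing the two ends of that arc one after the other is also a known speed-up, used for instance
by Bar-Joseph \& al \cite{BJ}.

Section~\ref{sec:def} fixes the notation.
Section~\ref{sec:structure} contains the three structural lemmas, and
Section~\ref{sec:dp} turns them into an algorithm.
Section~\ref{sec:remarks} adds some closing comments.

\section{Definitions and notation}
\label{sec:def}
For cities $a\le b$, the set $\overline{a,b}=\{a,a+1,\ldots,b\}$ is called an \emph{interval}.
A \emph{path} is a non-empty sequence $\pi=\seq{\pi_1,\ldots,\pi_r}$ of distinct cities.
If it starts at $y$, ends at $z$, and visits exactly the cities of the set $I$, we call it a
\emph{$(y,z)$-path on $I$}.
An \emph{$(s,t)$-TSP-path} is an $(s,t)$-path on $\overline{1,n}$.

The \emph{arcs} of $\pi$ are the ordered pairs $(\pi_q,\pi_{q+1})$, and the \emph{length} $c(\pi)$
is the sum of $c_{uv}$ over all its arcs $(u,v)$.
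As $C$ is symmetric, a path and its reversal have the same length.
An arc $(u,v)$ is \emph{increasing} if $u<v$ and \emph{decreasing} if $u>v$.
It \emph{jumps over} the cities that lie strictly between $u$ and $v$.
A path is decreasing if all its arcs are; this includes paths with a single city.

Let $A$ and $B$ be disjoint intervals.
A $(y,z)$-path $\pi$ on $A\cup B$ \emph{splits into $(A,B)$} if it visits all of $A$ before it
visits any city of $B$. In this case let $(u,v)$ be its arc from $A$ to $B$.
The two \emph{halves} of $\pi$ are obtained by deleting this arc and reading both remaining pieces
\emph{away from it}. Thus the halves are a $(u,y)$-path $\pi_A$ on $A$ and a $(v,z)$-path $\pi_B$
on $B$, and
\begin{equation}\label{eq:halves}
c(\pi) ~=~ c(\pi_A)+c_{uv}+c(\pi_B).
\end{equation}

The entries of $C$ are arbitrary real numbers. As usual, an addition or a comparison counts as one
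step.

\section{Structural properties of paths without forbidden pairs}
\label{sec:structure}
We first recall that forbidden pairs of arcs can be avoided. Then we describe two situations in
which a path without such pairs must split.

\begin{definition}
For cities $i<j<k<\ell$, the increasing arcs $(i,k)$ and $(j,\ell)$ form a \emph{forbidden pair},
and so do the decreasing arcs $(k,i)$ and $(\ell,j)$.
A path is \emph{clean} if it contains no forbidden pair.
A path $\seq{\pi_1,\ldots,\pi_r}$ on an interval $I$ is \emph{extendable} if
$\seq{x,\pi_1,\ldots,\pi_r}$ is clean for some city $x\notin I$.
\end{definition}

Subpaths and reversals of clean paths are clean. In particular, extendable paths are clean.

\begin{lemma}\label{le:clean}
(\c{C}ela, Deineko \& Woeginger \cite{CDW})\\
If $C$ is a Demidenko matrix, then some shortest $(s,t)$-TSP-path is clean.
\end{lemma}
\proof
Among the shortest $(s,t)$-TSP-paths choose one that minimizes the sum $K$ of $|u-v|$ over all its
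arcs $(u,v)$. Suppose that it contains a forbidden pair on the cities $i<j<k<\ell$, and call the
two arcs $(u,u')$ and $(v,v')$ in their order along the path.
Reversing the subpath from $u'$ to $v$ gives an $(s,t)$-TSP-path in which they are replaced by
$(u,v)$ and $(u',v')$. One of the sets $\{u,v\}$ and $\{u',v'\}$ is $\{i,j\}$, and the other is
$\{k,\ell\}$. Hence the length does not increase, by \eqref{eq:demi}, while $K$ drops by $2(k-j)$.
This contradicts our choice.
\qed

Now let $y\ne z$ be two cities in an interval $I$. We cut $I$ right next to $y$, on the side that
faces $z$:
\begin{equation}\label{eq:AB}
B=\begin{cases}
\{i\in I\colon i>y\} & \text{if $z>y$,}\\
\{i\in I\colon i<y\} & \text{if $z<y$,}
\end{cases}
\qquad\qquad A=I\setminus B.
\end{equation}
Then $A$ and $B$ are intervals, $y$ is the smallest or the largest city of $A$, and $z\in B$.

\begin{lemma}\label{le:pivot}
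Every extendable $(y,z)$-path $\pi$ on an interval $I$ with $y\ne z$ splits into the pair $(A,B)$
given by \eqref{eq:AB}.
\end{lemma}
\proof
Let $x\notin I$ be a city such that $\pi$ stays clean when $x$ is put in front of it.
If $x<\min I$, then an increasing arc of $\pi$ that jumps over $y$ would form a forbidden pair with
$(x,y)$. If $x>\max I$, the same is true of a decreasing arc.
Hence all arcs of $\pi$ that jump over $y$ have the same direction.
After leaving $y$, the path can only get from one side of $y$ to the other by such a jump.
So it changes sides at most once. As it ends in $z\in B$, the cities of $B$ come last.
\qed

\begin{observation}\label{ob:halves}
If a clean path $\pi$ splits into $(A,B)$, then both its halves are extendable.
\end{observation}
\proof
Let $(u,v)$ be the arc of $\pi$ from $A$ to $B$.
Putting $u$ in front of $\pi_B$ gives a subpath of $\pi$.
Putting $v$ in front of $\pi_A$ gives a subpath of the reversal of $\pi$.
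\qed

So once a clean path has been split, its halves can be split again and again, down to single
cities. The next lemma provides the first split.

\begin{lemma}\label{le:first}
Every clean $(s,t)$-TSP-path $\tau$ with $s<t$ splits into $(\overline{1,h},\,\overline{h+1,n})$
for some $h$ with $s\le h<t$.
\end{lemma}
\proof
Assume first that $\tau$ visits $1$ before $n$.
Let $\sigma$ be the longest decreasing subpath of $\tau$ that ends in city $1$, and let $h$ be its
first city. Then $h<n$.

Suppose that $\tau$ has an arc $(\ell,j)$ with $j\le h<\ell$.
We have $j\ne h$, as otherwise $\sigma$ could be prolonged.
Nor is $j$ one of the other cities of $\sigma$, since their predecessors are at most $h$.
So on its way from $h$ down to $1$, the path $\sigma$ jumps over $j$ by some arc $(k,i)$.
Now $i<j<k\le h<\ell$, and the arcs $(k,i)$ and $(\ell,j)$ form a forbidden pair, a contradiction.
Hence $\tau$ never moves from $\overline{h+1,n}$ to $\overline{1,h}$.
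This gives the desired split, and with it $s\le h<t$.

This argument did not use $s<t$. If $\tau$ visited $n$ before $1$, we could therefore apply it to
the reversal of $\tau$ and obtain $t<s$. So that case does not occur.
\qed

As an illustration, take the clean path $\seq{5,6,4,2,1,3,8,9,11,12,10,7}$ from
\cite[Figure~2]{CDW}. Here $\sigma=\seq{6,4,2,1}$ and $h=6$, and the halves are
$\seq{3,1,2,4,6,5}$ and $\seq{8,9,11,12,10,7}$.
Lemma~\ref{le:pivot} splits the latter path, with halves $\seq{10,12,11,9,8}$ and $\seq{7}$.
The first of these in turn has the halves $\seq{11,12,10}$ and $\seq{9,8}$.
Note that every piece ends in $s$, in $t$, or in its own smallest or largest city.
This is what keeps the dynamic program small.

\section{Solving the Path-TSP with a Demidenko distance matrix}
\label{sec:dp}
As $C$ is symmetric, we may assume that $s<t$.
A \emph{state} is a triple $(I,y,z)$ that consists of an interval $I$ and two cities $y,z\in I$ with
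\[ z\in\{s,\ t,\ \min I,\ \max I\}. \]
There are $O(n^3)$ states. We define a value $F(I,y,z)$ for every state by induction on $|I|$.
For $y=z$ the value is $0$ if $I=\{y\}$, and $\infty$ otherwise.
For $y\ne z$ we take $A$ and $B$ from \eqref{eq:AB} and set
\begin{equation}\label{eq:F}
F(I,y,z) ~=~ \min_{u\in A,\ v\in B}\ \bigl\{F(A,u,y)+c_{uv}+F(B,v,z)\bigr\}.
\end{equation}
The triples on the right are states with smaller intervals.
Indeed, $y$ is the smallest or the largest city of $A$; and if $z$ is the smallest or the largest
city of $I$, then it has the same role in $B$. Finally we set
\begin{equation}\label{eq:H}
H ~=~ \min_{s\le h<t}\ \ \min_{1\le u\le h<v\le n}\
\bigl\{F(\overline{1,h},u,s)+c_{uv}+F(\overline{h+1,n},v,t)\bigr\}.
\end{equation}

\begin{lemma}\label{le:F}
Every state $(I,y,z)$ has the following two properties.
\begin{itemize}
\item[(i)] If $F(I,y,z)$ is finite, then it is the length of some $(y,z)$-path on $I$.
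\item[(ii)] Every extendable $(y,z)$-path $\pi$ on $I$ satisfies $F(I,y,z)\le c(\pi)$.
\end{itemize}
\end{lemma}
\proof
We use induction on $|I|$. Both statements are clear for $y=z$, since the only $(y,y)$-path is
$\seq{y}$. So let $y\ne z$.

For (i), let $u$ and $v$ attain the minimum in \eqref{eq:F}.
By induction there are a $(u,y)$-path on $A$ of length $F(A,u,y)$ and a $(v,z)$-path on $B$ of
length $F(B,v,z)$. The reversal of the first path, followed by the second path, is as required.

For (ii), the path $\pi$ splits into $(A,B)$ by Lemma~\ref{le:pivot}, say at the arc $(u,v)$.
Its halves are extendable by Observation~\ref{ob:halves}.
By induction $F(A,u,y)\le c(\pi_A)$ and $F(B,v,z)\le c(\pi_B)$.
Now \eqref{eq:halves} and \eqref{eq:F} yield $F(I,y,z)\le c(\pi)$.
\qed

\begin{theorem}\label{th:main}
For every symmetric $n\times n$ Demidenko matrix and any two distinct cities $s$ and $t$, a shortest
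$(s,t)$-TSP-path can be computed in $O(n^4)$ time and $O(n^3)$ space.
\end{theorem}
\proof
We first show that $H$ is the optimal length.
By Lemma~\ref{le:clean} there is a clean shortest $(s,t)$-TSP-path $\tau$.
By Lemma~\ref{le:first} it splits into $(\overline{1,h},\,\overline{h+1,n})$ with $s\le h<t$, and
by Observation~\ref{ob:halves} its halves are extendable.
So Lemma~\ref{le:F}(ii) and \eqref{eq:halves} give $H\le c(\tau)$.
Conversely, take $h,u,v$ that attain the minimum in \eqref{eq:H}, and the two paths that
Lemma~\ref{le:F}(i) provides for them. The reversal of the first path, followed by the second path,
is an $(s,t)$-TSP-path of length $H$. Hence $H=c(\tau)$.

Evaluating \eqref{eq:F} as it stands takes $O(n^2)$ time per state, and evaluating \eqref{eq:H}
takes $O(n^3)$ time. The total of $O(n^5)$ is already within the bound of \cite{CDW}.
To save another factor of $n$, we also store the numbers
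\[ G(A,y,v) ~=~ \min_{u\in A}\ \bigl\{F(A,u,y)+c_{uv}\bigr\} \]
for all intervals $A$, all $y\in\{\min A,\max A\}$, and all cities $v\notin A$.
Then \eqref{eq:F} reads
\[ F(I,y,z) ~=~ \min_{v\in B}\ \bigl\{G(A,y,v)+F(B,v,z)\bigr\}. \]
We go through the intervals by increasing size, and compute for each interval first its values $F$
and then its values $G$. There are $O(n^3)$ values, and each takes $O(n)$ time.
If we record where each minimum is attained, then the construction in the proof of
Lemma~\ref{le:F}(i) recovers a path of length $H$ within the same bounds.
\qed

\section{Final remarks}
\label{sec:remarks}
The inequalities \eqref{eq:demi} were used only in Lemma~\ref{le:clean}.
For an arbitrary symmetric matrix, the algorithm therefore returns an $(s,t)$-TSP-path that is at
least as short as every clean one.

\c{C}ela, Deineko \& Woeginger \cite[Theorem~4.1]{Recog} show how to decide in $O(n^4)$ time whether
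the cities can be renumbered so that a given symmetric matrix satisfies \eqref{eq:demi}, and how to
find such a numbering if there is one. Combined with their result, the time bound of
Theorem~\ref{th:main} remains valid when a suitable numbering exists but is not given.

Whether the Path-TSP on Demidenko matrices can be solved in $O(n^3)$ or even $O(n^2)$ time, as asked
in \cite{CDW}, is not settled here.

\medskip
\end{document}
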